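# Optimal PAC Multiple Arm Identification without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Chen and Li (2014) determined how many test answers are needed to choose $K$ of $n$ crowd workers with aggregate regret $\epsilon$, when every answer is graded against an expert's label. We determine the cost when no label is available. We assume only that workers answer a given task independently, and that no worker prefers a wrong label to the right one. Skill may depend on the task arbitrarily. For constant confidence, $\epsilon\ge n^{-1/7}$ and $C/\epsilon^2\le K\le n/2$, the sample complexity is
$$\Theta\left(\frac n{\epsilon^2}\left(1+\frac{\ln(n/K)}{K\epsilon^2}\right)\right).$$
Expert labels therefore save only a constant factor once $K\gtrsim\epsilon^{-2}\ln(n/K)$. For constant $\epsilon$ we also find the optimal dependence on the confidence. Below $K\approx1/\epsilon^2$, the cost is at least exponential in $1/(K\epsilon^2)$. Our lower bound holds for fully adaptive algorithms, and it also answers a question of Castro, Lugosi and Savalle on detecting correlations by adaptive sensing.

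## 1 Introduction

A requester on a crowdsourcing platform has $n$ workers and wants to keep $K$ accurate ones. Zhou et al. (2014) treat each worker as a bandit arm, which is pulled by asking a *gold* question, that is, one already labeled by an expert. For $K\le n/2$, they prove that
$$\Theta\left(\frac n{\epsilon^2}\left(1+\frac{\ln(1/\delta)}K\right)\right)\tag{1}$$
pulls are necessary and sufficient to come within $\epsilon$ of the best average accuracy with probability $1-\delta$. Their motivation is that gold questions are expensive. We ask how much is lost by using none.

Formally, there is a fixed set of $d\ge2$ labels. A task $\omega$ is drawn from an unknown distribution and has a true label $y=y(\omega)$. Worker $i$ gives the answer $X_i=z$ with an unknown probability $p_i(z\mid\omega)$. We make two assumptions, in the spirit of Condorcet's jury theorem:

- **(A1)** Given $\omega$, the answers $X_1,\dots,X_n$ are independent.
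- **(A2)** $p_i(y(\omega)\mid\omega)\ge p_i(z\mid\omega)$ for all $i$, $\omega$ and $z$.

Workers may guess or specialize, and tasks may be hard for everyone, so errors can be strongly correlated through the task.

There is an unlimited supply of i.i.d. tasks. A *sample*, or query, names a worker $i$ and a task $t$ and returns the answer $X_{it}$. Repeating a query returns the same answer. Nothing else is observed.

The accuracy of worker $i$ is $\theta_i=\Pr[X_i=y]$. For a set $T$ of $K$ workers, let $\mathsf{val}(T)=\frac1K\sum_{i\in T}\theta_i$, and let $T^*$ maximize it. The *aggregate regret* is
$$\mathcal L_T=\mathsf{val}(T^*)-\mathsf{val}(T).$$
An algorithm is $(\epsilon,\delta)$-PAC if, on every instance, its output has $\mathcal L_T\le\epsilon$ with probability at least $1-\delta$. Let $Q^*$ be the least worst-case expected number of samples of such an algorithm. Throughout,
$$\epsilon\le0.004,\qquad\delta\le0.01,\qquad K\le n/2,\qquad L=\ln(1/\delta),$$
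and constants may depend on $d$.

The choice of aggregate regret is essential. Suppose that $K-1$ workers are perfect on half of the tasks, one further worker is perfect on the other half, and all other answers and all labels are fair coins. The law of the answers does not depend on who the further worker is. So for no $K$ can one identify the top $K$ workers, or guarantee that every selected worker is good. The average can nevertheless be controlled. Our results are as follows.

1. **Sections 3 & 4.** For $K\ge C/\epsilon^2$, we give an algorithm with sample complexity
$$O\left(\frac n{\epsilon^2}\left(1+\frac{L\ln(n/K)}{K\epsilon^2}\right)\right).\tag{2}$$
This matches (1) when $K\ge\epsilon^{-2}L\ln(n/K)$. The running time is polynomial for fixed $\epsilon$. A variant runs in fully polynomial time and matches (1) when $K\ge C\epsilon^{-12}L\ln(n/K)$.

2. **Section 5.** We prove two lower bounds. With the upper bounds, they give, for $K\ge C/\epsilon^2$,
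$$Q^*=\Theta\left(\frac n{\epsilon^2}\left(1+\frac{\ln(n/K)}{K\epsilon^2}\right)\right)\quad\text{for fixed $\delta$ and all }\epsilon\ge n^{-1/7},\tag{3}$$
$$Q^*=\Theta\left(n\left(1+\frac{L+\min\{L,K\}\ln(n/K)}K\right)\right)\quad\text{for fixed $\epsilon$ and all }\delta.\tag{4}$$
In the hard instances, each worker has the same accuracy on all tasks. In these ranges, arbitrary dependence of skill on the task thus costs only a constant factor.

3. **Section 6.** A condition on $K$ is necessary. If $K\le c/\epsilon^2$, then $Q^*\ge c\exp(c/(K\epsilon^2))$. If $K\le c/\epsilon$, no PAC algorithm exists.

## 2 Related Works

The aggregate regret and the bound (1) are due to Zhou et al. (2014). Later work treats matroid constraints (Chen et al., 2016) and instance-dependent bounds (Chen et al., 2017). All of these papers observe the rewards. Our second stage is an elimination scheme of the kind used by Even-Dar et al. (2006) and Zhou et al. (2014).

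The closest work without gold is that of Heinecke & Reyzin (2019). They label test questions by majority vote and then run the algorithm of Zhou et al. on those labels. We use the same two-stage plan. Their workers have fixed noise rates, and their method needs an accurate majority. If $K$ workers have advantage $\epsilon$ and the rest guess, however, the majority of the whole crowd is nearly a fair coin when $K\epsilon\ll\sqrt n$. Awasthi et al. (2017) find good labelers from disagreements when most labelers are good. Steinhardt et al. (2016) allow adversarial workers, but use ratings made by the requester.

Label-free estimation has mostly been studied in the parametric model of Dawid & Skene (1979); see Karger et al. (2014), Zhang et al. (2016) and Bonald & Combes (2017). Shah et al. (2021) replace the parameters by a common ordering of the workers and of the tasks. For two labels, (A2) is their condition (R1), and we assume neither ordering. These papers estimate labels or model parameters. They do not determine the adaptive cost of selecting workers.

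Castro et al. (2014) study adaptive detection of $K$ correlated Gaussian coordinates among $n$. They obtain an upper bound by examining only a subset of the coordinates, an idea we also use. They ask whether their lower bound is loose when the correlated set is unstructured. Corollary 5.4 shows that it is, and that their upper bound is tight for $K\le n^{0.3}$ and small correlations.

Our first lower bound builds on the second moment method for mixtures (see Addario-Berry et al., 2010). Truncated likelihood ratios were used against adaptive algorithms by Simchowitz et al. (2018). Section 6 uses the moment-matching priors of Lepski et al. (1999) and Cai & Low (2011).

## 3 Algorithm

The algorithm first builds a *proxy* $w$: a randomized rule that queries $O(1/\epsilon^2)$ workers on a task and outputs a label. It then selects the workers who agree with $w$ most often. In general no proxy can be accurate. It is enough that $w$ is rarely a label that $T^*$ clearly rejects.

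For a set $A$ of workers, let $v_A(z)$ be the fraction of $A$ answering $z$ on a given task. A *jury* with margin $b$ is a set $A$ of workers. It *vetoes* the label $z$ if
$$\max_{z'}v_A(z')-v_A(z)\ge b/2.$$
A *panel* is a list of juries, and it vetoes $z$ if one of its juries does.

By (A1) and (A2), a large enough jury seldom vetoes the true label, whoever its members are. We may therefore search for juries that veto often, which is an observable property.

**Algorithm 1: GoldFree$(n,K,\epsilon,\delta)$**

1. Set $\eta=\epsilon/250$. The *scales* are the integers $\ell\ge0$ with $b_\ell:=2^\ell\eta\le1$. Set $\gamma_\ell=(4/9)^\ell$.
2. For each scale, run Panel$(b_\ell,\gamma_\ell)$ independently $R_\ell=\lceil(L+\ell+2)/\gamma_\ell\rceil$ times. Let $k_\ell$ and $J_\ell$ be its parameters, and set $h=\sum_\ell J_\ell k_\ell$.
3. Define $w$ on a task as follows. At each scale, choose one of the $R_\ell$ panels uniformly and query its members. The *level* of a label is the largest scale at which it is vetoed, or $-1$ if there is none. Output a label of smallest level.
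4. **Output** Halving$(w,h)$.

**Algorithm 2: Panel$(b,\gamma)$**

1. Set $k=\lceil16b^{-2}\ln(d/\gamma)\rceil$ and $J=\lceil d/\gamma\rceil$.
2. Draw a uniformly random pool $P$ of $\lceil2kn/K\rceil$ workers. Set $m=\big\lceil\frac d\gamma\ln\binom{|P|}k\big\rceil$.
3. For $j=1,\dots,J$, query all of $P$ on $m$ fresh tasks. Among the juries in $P$ of size $k$ and margin $b$, let $A_j$ be one that vetoes the most (task, label) pairs not vetoed by $A_1,\dots,A_{j-1}$.
4. **Output** the panel $(A_1,\dots,A_J)$.

**Algorithm 3: Halving$(w,h)$**

Start with $S_0=[n]$. For $r=0,1,\dots$, while $|S_r|>K$:

1. Set $x_r=0.9^r\eta$ and $m_r=\lceil x_r^{-2}(1+h(L+r+2)/K)\rceil$.
2. Split $S_r$ into $\lceil|S_r|/h\rceil$ blocks of size at most $h$. Give each block its own $m_r$ fresh tasks, and evaluate $w$ on each task with fresh randomness.
3. Let $\hat\mu_i$ be the fraction of worker $i$'s answers that equal $w$. Let $S_{r+1}$ consist of the $\max\{K,\lceil|S_r|/2\rceil\}$ workers with the largest $\hat\mu_i$.

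**Output** the remaining $K$ workers.

**Remark 3.1.** The scales are needed for the optimal power of $\epsilon$. A label that $T^*$ rejects by a wide margin is costly and must be excluded very reliably, but small juries suffice to exclude it. A narrow margin needs large juries, but only constant reliability.

## 4 Bounding the Regret and the Sample Complexity

Write $p_T(z)=\frac1{|T|}\sum_{i\in T}p_i(z\mid\omega)$ and $\Delta(z)=p_{T^*}(y)-p_{T^*}(z)\in[0,1]$. Both depend on the task. For a fixed proxy $w$, define
$$\mathsf{loss}(w)=\mathbf E\,\Delta(w),\qquad\mu_i=\Pr[X_i=w],\qquad\mu(T)=\frac1K\sum_{i\in T}\mu_i.$$
A single $\mu_i$ may be far from $\theta_i$, and $w$ may even use the answer of worker $i$. The first lemma shows that averages over $K$ workers still behave well.

**Lemma 4.1.** *For every proxy $w$ and every set $T$ of size $K$,*
$$\mathcal L_T\le\mu(T^*)-\mu(T)+\mathsf{loss}(w)+2/\sqrt K.$$

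*Proof.* By (A1), $\mathbf E\sum_z(v_T(z)-p_T(z))^2\le1/K$, so $\mathbf E\max_z|v_T(z)-p_T(z)|\le K^{-1/2}$. Since $\mu(T)=\mathbf E\,v_T(w)$, we get $|\mu(T)-\mathbf E\,p_T(w)|\le K^{-1/2}$. The same holds for $T^*$. By (A2), $\mathbf E\,p_T(w)\le\mathsf{val}(T)$. By definition, $\mathbf E\,p_{T^*}(w)=\mathsf{val}(T^*)-\mathsf{loss}(w)$. Combining these gives the claim. ∎

A panel with margin $b$ *errs* on a task if it vetoes $y$, or fails to veto some $z$ with $\Delta(z)\ge b$. Its *error* is the probability that it errs on a fresh task.

**Lemma 4.2.** *Let $b,\gamma\in(0,1]$ and $K\ge2k$. The output of* Panel$(b,\gamma)$ *has expected error at most $6\gamma$. The procedure uses $O(\gamma^{-2}k^2\frac nK\ln\frac nK)$ samples.*

The pool usually contains a random jury from $T^*$, which vetoes nearly everything that should be vetoed. We need not find that jury. The greedy gains sum to at most $d$, so after $J$ steps it has little left to add. The proof is in Appendix A.

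**Lemma 4.3.** *Suppose $w$ makes at most $h\le K$ queries per task. With probability at least $1-\delta/2$, the output $T$ of* Halving$(w,h)$ *satisfies $\mu(T)\ge\mu(T^*)-30\eta$. The procedure uses $O(\frac n{\eta^2}(1+\frac{hL}K))$ samples.*

The proof is in Appendix B. We will repeatedly use the following consequence of convexity: for independent $Y_1,\dots,Y_R\in[0,1]$,
$$\mathbf E\exp\Big(\sum_rY_r\Big)\le\exp\Big((e-1)\sum_r\mathbf EY_r\Big).\tag{5}$$

**Theorem 4.4.** *There is a constant $C$ such that, for $K\ge C/\epsilon^2$,* GoldFree *is $(\epsilon,\delta)$-PAC and its number of samples is always bounded by (2).*

*Proof.* We have $k_\ell=O((\ell+1)4^{-\ell}\eta^{-2})$, and hence
$$h=O\Big(\eta^{-2}\sum_\ell(\ell+1)(9/16)^\ell\Big)=O(\eta^{-2}).$$
Choose $C$ so that $K\ge h$. Then $K\ge2k_\ell$ for every $\ell$, and $K\ge\eta^{-2}$.

By Lemma 4.2, (5) and Markov's inequality, the average error of the panels at scale $\ell$ exceeds $12\gamma_\ell$ with probability at most $e^{-\gamma_\ell R_\ell}\le\delta e^{-\ell-2}$. These probabilities sum to less than $\delta/2$. Fix panels for which this happens at no scale.

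If $\Delta(w)\ge b_\ell$, then the chosen panel errs at some scale $\ell'\ge\ell$. Otherwise $w$ would have level at least $\ell$ and $y$ would have level less than $\ell$, contrary to the choice of $w$. Therefore
$$\Pr[\Delta(w)\ge b_\ell]\le12\sum_{\ell'\ge\ell}\gamma_{\ell'}\le22\gamma_\ell.$$
Since $\Delta(w)\le\eta+\sum_\ell b_\ell\mathbf 1\{\Delta(w)\ge b_\ell\}$, we obtain
$$\mathsf{loss}(w)\le\eta+22\eta\sum_{\ell\ge0}(8/9)^\ell\le200\eta.$$
By Lemmas 4.1 and 4.3, $\mathcal L_T\le232\eta\le\epsilon$ with overall probability at least $1-\delta$.

By Lemma 4.2, scale $\ell$ costs
$$O\Big(R_\ell\gamma_\ell^{-2}k_\ell^2\frac nK\ln\frac nK\Big)=O\Big((\ell+1)^3\Big(\frac{729}{1024}\Big)^\ell\frac{Ln}{K\eta^4}\ln\frac nK\Big)$$
samples. Summing over $\ell$ and adding the cost in Lemma 4.3 gives (2). ∎

The search over juries takes time $(3en/K)^{O(1/\epsilon^2)}$, up to polynomial factors. Appendix C gives two alternatives. The first is for extremely small $\delta$, and the second avoids exhaustive search.

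**Theorem 4.5.** *For $K\ge17/\epsilon^2$, we have $Q^*=O\big(\frac n{\epsilon^4}(\ln\frac nK+\frac LK)\big)$.*

**Theorem 4.6.** *For $K\ge C/\epsilon^7$, there is an $(\epsilon,\delta)$-PAC algorithm that runs in time $\mathrm{poly}(n,1/\epsilon,L)$ and uses $O\big(\frac n{\epsilon^2}(1+\frac{L\ln(n/K)}{K\epsilon^{12}})\big)$ samples.*

## 5 A Matching Lower Bound

We start with the cost that is present even with gold.

**Proposition 5.1** (Zhou et al., 2014). *For $K\ge10$, we have $Q^*=\Omega(\frac n{\epsilon^2}(1+\frac LK))$.*

*Proof.* Theorems 5.1 and 5.5 of Zhou et al. give this bound on the expected number of pulls of Bernoulli arms, for regret below $0.01$, $\delta\le0.01$ and $10\le K\le n/2$. Given such arms, draw binary labels ourselves. Answer a new query $(i,t)$ by pulling arm $i$, returning the true label on reward 1 and a fair coin on reward 0. An arm with mean $\theta$ becomes a worker with accuracy $(1+\theta)/2$. So an $(\epsilon,\delta)$-PAC algorithm for workers gives a $(2\epsilon,\delta)$-PAC algorithm for arms. ∎

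Both new bounds use the following instances. Put $a=4\epsilon$. The labels $y_t$ are uniform in $\{\pm1\}$. Workers in a hidden set $S$ are correct with probability $(1+a)/2$, and the others answer by fair coins. We write $\Pr_S$ for this instance and $\Pr_0$ for the *null* instance $S=\emptyset$. We may assume that no query is repeated. The algorithm's *view* consists of its random bits and the answers it receives.

### 5.1 First Lower Bound: $Q^*=\Omega\big(\frac{n\ln n}{K\epsilon^4}\big)$

**Theorem 5.2.** *For all sufficiently large $n$ and all $K\le n^{0.3}$, we have $Q^*=\Omega\big(\frac{n\ln n}{K\epsilon^4}\big)$.*

With gold, adaptivity saves a logarithm by gradually moving samples to promising workers. The next lemma says that, without gold, this process cannot start within the stated budget. The $o(1)$ terms depend only on $n$.

**Lemma 5.3.** *Let $a\le1/40$, $K\le n^{0.3}$ and $B=\lfloor\ln n/(260a^4)\rfloor$. Let $S$ be a uniformly random set of size $K$. Consider an algorithm that makes at most $nB/(20K)$ queries, and let $\mathcal E$ be the event that at least $B$ of them go to $S$. Then $\Pr[\mathcal E]\le0.1+o(1)$. Moreover, for every worker $i$ and every event $F$ determined by the view,*
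$$\Pr[F\setminus\mathcal E\mid i\in S]\le\Pr\nolimits_0[F]+o(1).$$

The proof, in Appendix D, reveals all answers of worker $i$ in advance. On their own they are fair coins, so they can only be told from noise by means of the other members of $S$. Those members are too sparse to detect until one of them has supplied information of order $\ln n$. This takes about $B$ queries to $S$.

*Proof of Theorem 5.2.* Take a PAC algorithm with expected cost at most $Q$, and stop it if it tries to exceed $10Q$ queries. It still succeeds with probability at least $0.89$. Success requires $|T\cap S|\ge K/2$.

Suppose $10Q\le nB/(20K)$. Applying the lemma to the events $\{i\in T\}$ gives
$$\mathbf E\big[|T\cap S|\,\mathbf 1_{\mathcal E^c}\big]\le\frac Kn\sum_i\big(\Pr\nolimits_0[i\in T]+o(1)\big)=K\Big(\frac Kn+o(1)\Big).$$
By Markov's inequality, the success probability is at most $0.1+o(1)$, a contradiction. ∎

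The lemma also holds in the Gaussian model of Castro et al. (2014). There one adaptively observes $mn$ entries of i.i.d. Gaussian vectors in $\mathbb R^n$ with standard marginals. Under the null the coordinates are independent. Under the alternative, an unknown set of $K$ coordinates has pairwise correlation $\rho$.

**Corollary 5.4.** *Suppose $K\le n^{0.3}$, $\rho\le1/1600$ and $\rho^2Km\le(\ln n)/10400$. Then the type I error and the worst-case type II error of any adaptive test sum to at least $0.9-o(1)$.*

Thus $\rho\sqrt{Km}\gtrsim\sqrt{\ln n}$ is necessary, which matches the sufficient condition in their Proposition 4. Their necessary condition was $\rho K\sqrt m\to\infty$. The proof is in Appendix D.

### 5.2 Second Lower Bound: $Q^*=\Omega\big(\frac{n\min\{L,K\}}{K\epsilon^2}\ln\frac nK\big)$

**Theorem 5.5.** *For all $20\le K\le n/2$, we have $Q^*=\Omega\big(\frac{n\min\{L,K\}}{K\epsilon^2}\ln\frac nK\big)$.*

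*Proof.* If $n<8K$, this follows from Proposition 5.1. Otherwise, put each worker in $S$ independently with probability $\alpha=2K/n\le1/4$. A PAC algorithm fails whenever $|S|\ge K$ and $T\cap S=\emptyset$. By a Chernoff bound,
$$\Pr[T\cap S=\emptyset]\le\delta+e^{-K/4}.\tag{6}$$

Let the algorithm have expected cost at most $Q$. Under $\Pr_0$, it makes at most $2Q$ queries with probability at least $1/2$. Fix such a view, and let $N_i$ be the number of queries to worker $i$. Put
$$H=T\cup\{i:a^2N_i>\tfrac12\ln(1/\alpha)\},\qquad\text{so that}\qquad|H|\le K+\frac{4a^2Q}{\ln(1/\alpha)}.$$

Given $S$ and the labels $y$, the likelihood ratio of the view against the null is $\prod_{i\in S}\lambda_i(y)$. Here $\lambda_i(y)=\prod_t(1+ay_tX_{it})$, with the product over the tasks that $i$ answered. For uniform $y$, we have $\mathbf E_y\lambda_i=1$ and $\mathbf E_y\lambda_i^2=(1+a^2)^{N_i}$. Hence, for $i\notin H$,
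$$\mathbf E_y(\lambda_i-1)^2\le a^2N_ie^{a^2N_i}\le a^2N_i\alpha^{-1/2}.$$
Use Jensen's inequality and the bound $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$:
$$\begin{aligned}\mathbf E_{S,y}\Big[\mathbf 1\{S\cap H=\emptyset\}\prod_{i\in S}\lambda_i\Big]&=(1-\alpha)^{|H|}\,\mathbf E_y\prod_{i\notin H}\big(1+\alpha(\lambda_i-1)\big)\\&\ge\exp\big(-2\alpha|H|-2\alpha^{3/2}a^2Q\big).\end{aligned}$$
Integrating over these views and using $\sqrt\alpha\ln(1/\alpha)\le1$ gives
$$\Pr[T\cap S=\emptyset]\ge\frac12\exp\Big(-2\alpha K-\frac{10\alpha a^2Q}{\ln(1/\alpha)}\Big).$$
Compare this with (6), writing $L'=\min\{L,K/4\}\ge2\ln4$. We get
$$10a^2Q+2K\ln(1/\alpha)\ge\frac{L'\ln(1/\alpha)}{2\alpha}.$$
Finally, $K\ln(1/\alpha)\le n=O(a^2Q)$ by Proposition 5.1. The theorem follows. ∎

**Corollary 5.6.** *For $C/\epsilon^2\le K\le n/2$, both (3) and (4) hold.*

*Proof.* The upper bound in (3) is Theorem 4.4. For large $n$ and $K\le n^{0.3}$, the lower bound follows from Proposition 5.1 and Theorem 5.2. In the remaining cases, either $n$ is bounded or $K\epsilon^2\ge n^{1/70}$. Then $\ln(n/K)=O(K\epsilon^2)$, and Proposition 5.1 suffices.

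For (4), use Theorem 4.4 when $L\le K$ and Theorem 4.5 when $L>K$. The lower bound follows from Proposition 5.1 and Theorem 5.5. ∎

## 6 Small Values of $K$

The term $2/\sqrt K$ in Lemma 4.1 reflects an obstacle for every algorithm.

**Theorem 6.1.** *There is $c>0$ such that $Q^*\ge c\exp(c/(K\epsilon^2))$ whenever $K\le c/\epsilon^2$. If $K\le c/\epsilon$, there is no $(\epsilon,\delta)$-PAC algorithm.*

*Proof.* We use Lemma 1 of Cai & Low (2011), together with Bernstein's theorem on approximating $|u|$ by polynomials, as quoted there. They give a constant $c_0>0$ with the following property. For each even $D\ge2$, there are two symmetric laws on $[-1,1]$ whose moments agree up to order $D$ and whose values of $\mathbf E|u|$ differ by at least $c_0/D$.

Let $D$ be the largest even integer with $D\le2K$ and $c_0/\sqrt{2eKD}>8\epsilon$. For small $c$, we have $D\ge2$, and either $D=2K$ or $D=\Omega(1/(K\epsilon^2))$. Scale the two laws by $\beta=\sqrt{D/(2eK)}\le1$. Their values of $\mathbf E|u|$ now differ by more than $8\epsilon$.

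Fix two disjoint groups of $K$ workers, and assign one law to each. A task picks a group uniformly and draws $u$ from that group's law. Its label is the sign of $u$, or a fair coin if $u=0$. Members of the group give independent $\pm1$ answers with mean $u$, and everyone else guesses.

A group's accuracy is $\frac12+\frac14\mathbf E|u|$. So a set with regret at most $\epsilon$ contains more than half of the better group. A PAC algorithm therefore distinguishes this instance from the one with the two laws swapped.

Relative to fair coins, the answers $x$ of the chosen group have density $\sum_{A\subseteq[K]}\mathbf E[u^{|A|}]\prod_{i\in A}x_i$. By Parseval's identity and Cauchy–Schwarz, the total variation distance between the two instances on all answers to one task is at most
$$\Big(\sum_{s>D}\binom Ks\beta^{2s}\Big)^{1/2}\le\Big(\sum_{s>D}2^{-s}\Big)^{1/2}=2^{-D/2}.$$

If $D=2K$, the first sum is zero and no PAC algorithm exists. This is the case when $K\le c/\epsilon$. Otherwise, stop an algorithm of expected cost $Q$ if it tries to exceed $10Q$ queries. It sees at most $10Q$ tasks and succeeds with probability at least $0.89$ on each instance. Hence $10Q\cdot2^{-D/2}\ge0.78$. ∎

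## 7 Conclusions and Future Work

Under (A1) and (A2), a moderately large team can be selected without expert labels, using the same order of samples as with them. Equations (3) and (4) give the extra cost for smaller teams.

Three questions remain. First, our bounds are tight when either $\epsilon$ or $\delta$ is fixed, but we have not determined the joint dependence on both. Second, for fixed $\delta$ and $\epsilon<n^{-1/7}$, a gap of at most $\ln(n/K)$ remains in the window $C\le K\epsilon^2\le\ln(n/K)$. Third, we do not know whether (2) can be attained in fully polynomial time. The constants have not been optimized, and the algorithms have not been tested on data.

## References

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. On combinatorial testing problems. *Annals of Statistics*, 2010.

Awasthi, P., Blum, A., Haghtalab, N., and Mansour, Y. Efficient PAC learning from the crowd. In *COLT*, 2017.

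Bonald, T. and Combes, R. A minimax optimal algorithm for crowdsourcing. In *NIPS*, 2017.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

Castro, R. M., Lugosi, G., and Savalle, P.-A. Detection of correlations with adaptive sensing. *IEEE Transactions on Information Theory*, 2014. arXiv:1311.5366.

Chen, J., Chen, X., Zhang, Q., and Zhou, Y. Adaptive multiple-arm identification. In *ICML*, 2017.

Chen, L., Gupta, A., and Li, J. Pure exploration of multi-armed bandit under matroid constraints. In *COLT*, 2016.

Dawid, A. P. and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

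Heinecke, S. and Reyzin, L. Crowdsourced PAC learning under classification noise. arXiv:1902.04629, 2019.

Karger, D. R., Oh, S., and Shah, D. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

Shah, N. B., Balakrishnan, S., and Wainwright, M. J. A permutation-based model for crowd labeling: Optimal estimation and robustness. *IEEE Transactions on Information Theory*, 2021.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

Steinhardt, J., Valiant, G., and Charikar, M. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NIPS*, 2016.

Zhang, Y., Chen, X., Zhou, D., and Jordan, M. I. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *JMLR*, 2016.

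Zhou, Y., Chen, X., and Li, J. Optimal PAC multiple arm identification with applications to crowdsourcing. In *ICML*, 2014.

## A Proof of the Correctness of the Panel Algorithm (Lemma 4.2)

We use Maclaurin's inequality: the expected product of $k$ nonnegative numbers drawn without replacement is at most the $k$-th power of the population mean. It shows that Chernoff and Hoeffding bounds for sampling with replacement also hold without replacement.

Put $\kappa=e^{-kb^2/8}\le\gamma^2/d^2$.

**Vetoing the true label.** Fix a jury $A$, a task and a label $z\ne y$. By (A1) and (A2), $v_A(z)-v_A(y)$ is an average of $k$ independent variables in $[-1,1]$ with nonpositive means. By Hoeffding's inequality, it reaches $b/2$ with probability at most $\kappa$. So any panel of $J$ juries vetoes $y$ with probability at most $Jd\kappa\le2\gamma$.

**A comparison jury.** The size of $P\cap T^*$ has mean at least $2k$. It is less than $k$ with probability at most $e^{-k/4}\le\kappa$. When it is at least $k$, let $A^*$ be a uniformly random $k$-subset of $P\cap T^*$, chosen independently of all tasks. By symmetry, given that $A^*$ exists, it is a uniform $k$-subset of $T^*$.

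Fix a task and a label $z$ with $\Delta(z)\ge b$. For a uniform member $i$ of $T^*$, the variable $\mathbf 1\{X_i=y\}-\mathbf 1\{X_i=z\}$ has mean $\Delta(z)$. Apply Maclaurin's inequality to the moment generating functions of these variables, and then Hoeffding's lemma. Given that $A^*$ exists, it fails to veto $z$ with probability at most $\kappa$.

**The greedy steps.** Let $g_j(A)$ be the expected number of labels of a fresh task that are vetoed by $A$ but by none of $A_1,\dots,A_{j-1}$. Let $\hat g_j(A)$ be the corresponding average over the $m$ tasks of step $j$.

Condition on everything before step $j$. By (5), $\mathbf E\exp\big(\frac md(\hat g_j(A)-2g_j(A))\big)\le1$ for each $A$. Jensen's inequality then gives
$$\mathbf E\max_A\big(\hat g_j(A)-2g_j(A)\big)\le\frac dm\ln\binom{|P|}k\le\gamma.$$
Each label is newly vetoed at most once, so $\sum_jg_j(A_j)\le d$. Thus, for any rule that chooses $A_j$ from the data,
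$$\frac1J\sum_{j=1}^J\mathbf E\,\hat g_j(A_j)\le\frac{2d}J+\gamma\le3\gamma.\tag{7}$$

Set $g_j(A^*)=\hat g_j(A^*)=0$ if $A^*$ does not exist. The greedy rule gives $\mathbf E\,g_j(A^*)=\mathbf E\,\hat g_j(A^*)\le\mathbf E\,\hat g_j(A_j)$. Since $g_j(A^*)$ is nonincreasing in $j$, (7) yields $\mathbf E\,g_{J+1}(A^*)\le3\gamma$.

**Conclusion.** If the panel errs, then one of the following occurs:

- the panel vetoes $y$;
- $A^*$ does not exist;
- $A^*$ fails to veto some $z$ with $\Delta(z)\ge b$;
- $A^*$ vetoes a label that the panel does not.

The expected error is therefore at most $2\gamma+\kappa+d\kappa+3\gamma\le6\gamma$.

The number of samples is $Jm|P|$. The stated bound follows from $|P|\le3kn/K$ and $\ln\binom{|P|}k\le k\ln(3en/K)$. ∎

## B Proof of the Correctness of the Halving Algorithm (Lemma 4.3)

Fix a round $r$ and condition on the past. Write $S=S_r$, $V=S_{r+1}$, $x=x_r$, $m=m_r$ and $\xi_i=\hat\mu_i-\mu_i$.

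**Concentration.** By Hoeffding's lemma, $\mathbf Ee^{\lambda|\xi_i|}\le2e^{\lambda^2/(8m)}$. Fix $A\subseteq S$ with $|A|\ge K$. Hölder's inequality within each block and independence between blocks give
$$\mathbf E\exp\Big(\frac\lambda h\sum_{i\in A}|\xi_i|\Big)\le\big(2e^{\lambda^2/(8m)}\big)^{|A|/h}.$$
Taking $\lambda=4mx$, we obtain
$$\Pr\Big[\sum_{i\in A}|\xi_i|>x|A|\Big]\le\big(2e^{-2mx^2}\big)^{|A|/h}\le\delta e^{-r-2}.$$
Let $G$ consist of the $K$ workers of $S$ with the largest $\mu_i$. Apply this bound to $A=G$ and to $A=S$ in every round. The total failure probability is less than $\delta/2$. Assume that no failure occurs.

**Loss in one round.** Let $s=|G\setminus V|$, and suppose $s>0$. The set $V\setminus G$ has $|V|-K+s\ge s$ members, and each has $\hat\mu$ at least as large as every member of $G\setminus V$. Replace $G\setminus V$ by the $s$ members of $V\setminus G$ with the smallest $|\xi_i|$. This gives a $K$-subset of $V$, and lowers the sum of the $\mu_i$ by at most
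$$\sum_{i\in G}|\xi_i|+\frac s{|V|-K+s}\sum_{i\in S}|\xi_i|\le Kx+\frac K{|V|}|S|x\le3Kx.$$
So the best available value of $\mu$ drops by at most $3x_r$ in round $r$, and by at most $30\eta$ in total.

**Cost.** Since $|S_r|>K\ge h$, round $r$ uses at most $m_r(|S_r|+h\lceil|S_r|/h\rceil)\le3m_r|S_r|$ samples. Also $|S_r|\le2n2^{-r}$. As $2\cdot0.9^2>1$, the sum over $r$ is $O(\frac n{\eta^2}(1+\frac{hL}K))$. ∎

## C Two Alternatives to Algorithm 1

### C.1 Extremely Small $\delta$ (Theorem 4.5)

Let $k=\lceil16/\epsilon^2\rceil\le K$. Take $m$ tasks, and give each task to each worker independently with probability $k/K$. For a $K$-set $T$ and one task, let $c_z$ count the queried members of $T$ who answer $z$. Put $Y_T=\max_zc_z/k$. Output the set $T$ with the largest average of $Y_T$ over the tasks.

Given the task, $c_z$ has mean $kp_T(z)$ and variance at most $kp_T(z)$. So $\mathbf E\max_z|c_z/k-p_T(z)|\le k^{-1/2}$, and (A2) gives
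$$\mathsf{val}(T)\le\mathbf EY_T\le\mathsf{val}(T)+\epsilon/4.$$

The variable $kY_T$ is at most a $\mathrm{Binomial}(K,k/K)$ variable, so $\mathbf Ee^{Y_T}\le e^{e-1}$. By Bernstein's inequality for subexponential variables, the average of $Y_T$ is within $\epsilon/4$ of its mean except with probability $2e^{-\Omega(m\epsilon^2)}$.

A union bound over all $T$ shows that $m=O((K\ln\frac nK+L)/\epsilon^2)$ gives regret at most $3\epsilon/4$ with probability $1-\delta$. The expected number of samples is $mnk/K$, as claimed. ∎

### C.2 Polynomial Time (Theorem 4.6)

Use a single scale with $b=\gamma=(\eta/d)^2$, and restrict the search in step $j$ of Panel as follows.

For a pair of distinct labels $z,z'$, let $U$ indicate that neither is vetoed by $A_1,\dots,A_{j-1}$. Put $D_i=\mathbf 1\{X_i=z\}-\mathbf 1\{X_i=z'\}$ and $D_A=v_A(z)-v_A(z')$. Write $\hat{\mathbf E}$ for the average over the tasks of step $j$.

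For each pair and each $i\in P$, form the candidate jury $A(i)$ from the $k$ workers $i'\in P$ with the largest $\hat{\mathbf E}[UD_iD_{i'}]$. Let $A_j$ maximize $\hat g_j$ among these at most $d^2|P|$ candidates.

Let $A^*$ be as in Appendix A. If it exists, then for each pair,
$$\hat{\mathbf E}[UD_{A^*}^2]\le\max_{i\in P}\hat{\mathbf E}[UD_iD_{A^*}]\le\max_{i\in P}\hat{\mathbf E}[U|D_{A(i)}|]\le\frac b2+\hat g_j(A_j).$$
The last step holds because $U=1$ and $|D_A|\ge b/2$ imply that $A$ casts a new veto.

Let $\Psi$ be the sum of $UD_{A^*}^2$ over all unordered pairs, for the final panel and a fresh task. Set $\Psi=0$ if $A^*$ does not exist. Since $U$ is nonincreasing in $j$, (7) gives
$$\mathbf E\Psi\le\frac{d^2}2\Big(\frac b2+3\gamma\Big)\le2\eta^2.$$

Let the panel output a label $w$ that it does not veto, if there is one, and an arbitrary label otherwise. Except with probability $3\gamma$, the jury $A^*$ exists and $y$ is not vetoed. In that case
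$$\Delta(w)\le\sqrt\Psi+2\max_z|v_{A^*}(z)-p_{T^*}(z)|.$$
Sampling without replacement does not increase the variance, so the maximum has mean at most $k^{-1/2}$. The expected loss is therefore at most $\sqrt2\eta+2k^{-1/2}+3\gamma\le3\eta$.

Build $R=\lceil(L+1)/\eta\rceil$ independent panels, and let the proxy use a uniformly chosen one. By (5), its loss is at most $7\eta$ with probability at least $1-\delta/2$. It makes at most $h=Jk=O(\epsilon^{-7})$ queries per task. Running Halving with this proxy gives regret at most $39\eta\le\epsilon$ with overall probability at least $1-\delta$, by Lemmas 4.1 and 4.3.

Since $k=O(\epsilon^{-4}\ln\frac1\epsilon)$, the panels cost
$$O\Big(R\gamma^{-2}k^2\frac nK\ln\frac nK\Big)=O\Big(\frac{Ln}{K\epsilon^{14}}\ln\frac nK\Big)$$
samples. Adding the cost in Lemma 4.3 gives the stated bound. Every step takes polynomial time. ∎

## D Lower Bounds

### D.1 Proof of Lemma 5.3

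We isolate three properties of a single task. Suppose that $s$ answers of workers in $S$ to this task have been seen. Let $M_s$ be the posterior mean of $y$. Let $r_s$ be the conditional density of the next such answer, relative to the null law of an answer.

- **(a)** $r_0\equiv1$.
- **(b)** The second moment of $r_s$ under the null law is at most $\exp(a^2M_s^2+a^4)$.
- **(c)** There is a supermartingale $Z_s$ with $Z_0=1$ and $Z_s\ge\exp(M_s^2/4-a^2s)$.

In our instances, $M_0=0$ and $r_s(x)=1+aM_sx$, which gives (a) and (b). On seeing the answer $x$, the martingale $M_s$ changes by
$$\zeta=\frac{ax(1-M_s^2)}{1+axM_s},\qquad|\zeta|\le\frac a{1-a}.$$
By Hoeffding's lemma, the conditional mean of $\exp((2M_s\zeta+\zeta^2)/4)$ is at most $\exp\big(\frac38\frac{a^2}{(1-a)^2}\big)\le e^{a^2}$. So (c) holds with $Z_s=\exp(M_s^2/4-a^2s)$.

Let $Q\le nB/(20K)$ bound the number of queries. Numbering tasks in order of first use, we may assume that they lie in $[Q]$. Tasks are independent and each query is determined by the past. Hence, under $\Pr_S$, the conditional law of a new answer from $S$ depends only on the revealed answers of $S$ to the same task.

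**Step 1: a truncated model is close to the null.** Fix a worker $i$. Augment the view by placing the whole row $(X_{it})_{t\le Q}$ at its start. The algorithm itself is unchanged. By (a), this row has its null law under $\Pr_S$ for every $S\ni i$.

Fix $S\ni i$. A query $(j,t)$ with $j\in S\setminus\{i\}$ has a conditional density $r$ and a posterior mean $M$, computed from $X_{it}$ and the earlier answers of $S\setminus\{i\}$ to task $t$. For this query, *charge* $a^2M^2+a^4$ to worker $j$. The charge is known before the answer is seen.

Let $\tau$ be the first query that takes some worker's total charge above
$$\Lambda=13a^4B\le\tfrac1{20}\ln n,$$
with $\tau=\infty$ if there is none. The *truncated model* follows $\Pr_S$ before query $\tau$. From query $\tau$ on, all workers other than $i$ give null answers. Its density $W_S$ relative to the null is the product of the factors $r$ before $\tau$.

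Take two sets $S,S'\ni i$, and let $I=(S\cap S')\setminus\{i\}$. At each query, the new factor of $W_SW_{S'}$ has conditional null mean 1, unless the worker is in $I$ and neither model has been truncated. In that case, by (b) and Cauchy–Schwarz, its mean is at most the exponential of the average of the two charges. Along any path, these averages sum to at most $\Lambda|I|$. Dividing $W_SW_{S'}$ by the exponential of their running sum gives a supermartingale, so
$$\mathbf E_0[W_SW_{S'}]\le e^{\Lambda|I|}.$$

Let $W$ be the average of $W_S$ over $S\ni i$. For independent uniform $S,S'\ni i$, the size $|I|$ is hypergeometric. By Maclaurin's inequality,
$$\chi^2:=\mathbf E_0(W-1)^2\le\Big(1+\frac Kne^\Lambda\Big)^K-1\le2n^{-0.35}.$$
For any function $f$ of the view with values in $[0,1]$, it follows that
$$\mathbf E_0[Wf]\le\mathbf E_0f+\chi\qquad\text{and}\qquad\mathbf E_0[Wf]\le2\mathbf E_0f+\chi^2.\tag{8}$$
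The second bound uses $(W-1)f\le(W-1)^2+f$.

**Step 2: truncation rarely occurs early.** Let $\sigma$ be the time of the $B$-th query to $S$, or of the last query if fewer than $B$ go to $S$. We claim that, for every $S\ni i$,
$$\Pr\nolimits_S[\tau\le\sigma]\le1/n.\tag{9}$$

For this step, do not reveal row $i$ in advance. Instead, reveal $X_{it}$ when the first query to $S$ on task $t$ is made, just before that query is answered. This does not change the posterior mean at any charged query. At most $2B$ answers of $S$ are revealed through time $\sigma$.

Fix $j\in S\setminus\{i\}$. For each task, run the process $Z$ from (c) on the revealed answers of $S$, and freeze it just before $j$ answers that task. Each revelation changes at most one of these processes, and which one is known beforehand. So their product, stopped at $\sigma$, is a nonnegative supermartingale starting at 1.

Let $M^{(t)}$ be the posterior mean for task $t$ when its process is frozen or stopped. The final product is at least
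$$\exp\Big(\frac14\sum_t(M^{(t)})^2-2a^2B\Big).$$
By Markov's inequality, $\sum_t(M^{(t)})^2\le12a^2B$ except with probability $e^{-a^2B}$.

Worker $j$ answers each task at most once, and answers at most $B$ tasks through time $\sigma$. On the above event, its total charge is at most $12a^4B+a^4B=\Lambda$. Since $a\le1/40$, we have $a^2B\ge3\ln n$. A union bound over $j$ proves (9).

**Step 3: conclusion.** Couple the true and truncated models so that they agree before query $\tau$. By (9), they agree through time $\sigma$ except with probability $1/n$.

Outside $\mathcal E$, the time $\sigma$ is the end of the run. The first bound in (8) therefore gives
$$\Pr[F\setminus\mathcal E\mid i\in S]\le\Pr\nolimits_0[F]+\chi+1/n.$$

Next, let $N_i$ be the number of queries to $i$, and let $N_i^\sigma\le B$ be the number made through time $\sigma$. The coupling and the second bound in (8), with $f=\min\{N_i/B,1\}$, give
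$$\mathbf E[N_i^\sigma/B\mid i\in S]\le2\mathbf E_0[N_i]/B+2n^{-0.35}+1/n.$$
On $\mathcal E$ we have $\sum_{i\in S}N_i^\sigma=B$. Therefore
$$\Pr[\mathcal E]\le\frac Kn\sum_i\mathbf E[N_i^\sigma/B\mid i\in S]\le\frac{2KQ}{nB}+2Kn^{-0.35}+\frac Kn\le0.1+o(1).\qquad∎$$

### D.2 Proof of Corollary 5.4

Put $a=\sqrt\rho$. A coordinate in $S$ has the form $ay+\sqrt{1-a^2}\,g$, where $y$ is a standard normal variable shared within one vector and $g$ is independent standard normal noise. The other coordinates are independent standard normal variables. The proof of Lemma 5.3 used the answer distributions only through (a)–(c), which we now verify.

After $s$ answers, the posterior of $y$ is $N(M_s,1-u_s)$, where $0\le u_s\le\min\{1,2a^2s\}$. The next answer has law $N(aM_s,1-a^2u_s)$. This gives (a). The second moment of its density under $N(0,1)$ is
$$(1-a^4u_s^2)^{-1/2}\exp\Big(\frac{a^2M_s^2}{1+a^2u_s}\Big)\le\exp(a^2M_s^2+a^4),$$
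which is (b). For (c), take the martingale
$$Z_s=\frac{\mathbf E[e^{y^2/4}\mid\text{first $s$ answers}]}{\sqrt2}=\frac1{\sqrt{1+u_s}}\exp\Big(\frac{M_s^2}{2+2u_s}\Big)\ge\exp\Big(\frac{M_s^2}4-a^2s\Big).$$

The hypothesis on $m$ gives $mn\le nB/(20K)$, so the lemma applies. Let $F$ be the event that the test rejects the null. Averaging the lemma over $i$ gives
$$\Pr[F]\le\Pr[\mathcal E]+\Pr[F\setminus\mathcal E]\le\Pr\nolimits_0[F]+0.1+o(1).$$
The type I error and the average type II error therefore sum to at least $0.9-o(1)$. ∎
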